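\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{When Does Gradient Descent Find the Minimax Treatment Rule?\\ A Maximum Principle for Kernel Softmax Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individualized treatment rule can be learned by replacing it with softmax weights and minimizing the weighted loss over a reproducing kernel Hilbert space. Hruza et al.\ use this nonconvex surrogate for minimax treatment choice under partial identification, and bound the risk of its global minimizer. We study the rule that gradient descent returns. Throughout, the kernel is fixed, continuous and universal on $[0,1]^d$, and descent is in the Hilbert norm, from zero, with standard step sizes. If there are at least three treatments or at least two covariates, no such kernel is consistent for all problems. For every $\eps>0$ there is a smooth problem on which, with probability tending to one, every iterate mistreats a fraction at least $1/2-\eps$ of the population, for all values of the penalty at once. The global minimizer is consistent on the same problem. With two treatments, descent can solve every finitely supported problem if and only if the kernel satisfies a maximum principle, which a topological argument excludes when $d\ge2$. With two treatments and one covariate, the exponential kernel is consistent for every covariate distribution and the Gaussian kernel is not.
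\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) selects a treatment from a patient's covariates \cite{Murphy,Manski}. Under unmeasured confounding the data may only bound the mean outcome of each treatment, and one can then aim for the rule with the smallest worst-case regret. Pu and Zhang \cite{Pu} learn this minimax rule for two treatments with a convex surrogate loss.

Hruza et al.\ \cite{Hruza} allow any number $k$ of treatments. They place the treatments at the vertices of a simplex, average the worst-case losses with softmax weights, and minimize the penalized average over a reproducing kernel Hilbert space (RKHS). Their guarantees concern a global minimizer. Their implementation uses a gradient method, and they note that the objective is not convex. The same objective is used in learning from logged bandit feedback \cite{SJ,Chen19}, and it is the one-step case of softmax policy gradient.

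There is reason to expect that a rich kernel makes the nonconvexity harmless. When each covariate value has its own parameters, softmax policy gradient reaches a global optimum \cite{Agarwal,Mei20}, although it can be slow \cite{Li,Aouali}. A universal kernel can also fit arbitrary scores at the sample points. The known bad local optima \cite{Chen19} and the convergence conditions for linear features \cite{Mei23,Lin} concern restricted models. Recent positive results add entropy regularization \cite{CSS}, or give rates for minimizers of nonconvex ITR losses \cite{Wang}. To our knowledge, it was not known whether any fixed continuous kernel makes gradient descent on the softmax surrogate consistent.

In this paper we answer that question for universal kernels on $[0,1]^d$, with descent in the RKHS norm started at zero. Such a kernel exists exactly when $d=1$ and $k=2$. In every other case the rule can be wrong for almost half of the population, and neither tuning the penalty nor stopping early helps. For two treatments and finitely supported covariates, we also give a necessary and sufficient condition on the kernel.

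The mechanism builds on earlier ideas. Gradient descent on exponentially tailed losses drifts towards a maximum-margin direction \cite{Soudry}. The closest work is that of Tarzanagh et al.\ \cite{Tar1,Tar2} on softmax attention. They show that descent can stay in a cone around a suboptimal maximum-margin direction, and relate global convergence to all constraints being active, a property also studied in \cite{Hsu}. We show that such traps exist, and are reached from zero, for \emph{every} continuous universal kernel once $d\ge2$ or $k\ge3$. The potential theory that we use is classical \cite{BD,DMS}.

Section~\ref{sec:setup} defines the problem and the algorithm, and Section~\ref{sec:mp} introduces the maximum principle. Section~\ref{sec:theory} states the main results. Section~\ref{sec:examples} gives two examples that can be checked by hand, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendix.

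\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

The covariates $X$ have distribution $P$ on $\XX=[0,1]^d$, and the treatments are $1,\dots,k$ with $k\ge2$. The conditional mean outcome under treatment $a$ satisfies $L_a(x)\le\mu_a(x)\le U_a(x)$. The worst-case loss of \cite{Hruza} and its centered version are
\[
\mathcal L(x,a)=\max_{b\ne a}U_b(x)-L_a(x),\qquad \Delta(x,a)=\mathcal L(x,a)-\min_b\mathcal L(x,b).
\]
The excess worst-case risk of a rule $g$ is $\EE(g)=\E\,\Delta(X,g(X))$, and $g$ is minimax when $\EE(g)=0$. A \emph{problem} is a pair $(P,\Delta)$, scaled so that $\Delta\le1$ almost surely.

We observe independent draws $X_1,\dots,X_n$ with empirical distribution $P_n$. As in the simulations of \cite{Hruza}, the losses at these points are known exactly. Any failure is therefore unrelated to estimation of the bounds.

Let $\kappa$ be a positive definite kernel with RKHS $\HH$, and write $\kappa_x=\kappa(x,\cdot)$. The following assumption is in force throughout.

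\begin{assumption}[Kernel]\label{asm}
The kernel does not depend on the sample or on $n$. It is continuous, it is scaled so that $\max_x\kappa(x,x)=1$, and it is universal, meaning that $\HH$ is dense in $C(\XX)$.
\end{assumption}

Universality implies that Gram matrices of distinct points are invertible.

\subsection{The Surrogate and Gradient Descent}

Let $\boldsymbol w_1,\dots,\boldsymbol w_k\in\R^{k-1}$ be unit vectors with pairwise inner products $-1/(k-1)$. A function $f\in\HH^{k-1}$ defines scores $s_a(x)=\langle\boldsymbol w_a,f(x)\rangle$ and weights $p_a=e^{s_a}/\sum_be^{s_b}$. The rule $g_f$ selects the highest score, with ties going to the smallest index. Up to an additive constant, the objective of \cite{Hruza} is $F_{P_n,\lambda}$, where
\[
F_{P,\lambda}(f)=\E_P\sum_{a=1}^kp_a(X)\Delta(X,a)+\lambda\|f\|^2,\qquad\lambda\ge0.
\]

\begin{definition}
A \textbf{run} on $F_{P,\lambda}$ is a sequence
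\[
f^0=0,\qquad f^{t+1}=f^t-\gamma_t\nabla F_{P,\lambda}(f^t),\qquad 0<\gamma_t\le\frac1{2+2\lambda},
\]
with the gradient taken in $\HH^{k-1}$. The \textbf{standard run} uses $\gamma_t=1/(2+2\lambda)$.
\end{definition}

The gradient is $(2+2\lambda)$-Lipschitz, so this is the usual range of step sizes.

\begin{definition}
The kernel is \textbf{consistent under descent} if, for every problem, $\inf\EE(g_{f^t})\to0$ in probability as $n\to\infty$. The infimum is over all $\lambda\ge0$, all runs on $F_{P_n,\lambda}$ and all $t$.
\end{definition}

This is a weak requirement, since an oracle may choose the penalty, the step sizes and the stopping time.

\section{A Maximum Principle for Kernels}\label{sec:mp}

Consider two treatments and let $z=s_1-s_2$. A patient's contribution to the gradient has size about $e^{-|z(x)|}$, whether the rule treats that patient correctly or not. Descent therefore responds mainly to the patients with the smallest $|z|$. If fitting those patients makes $|z|$ even larger elsewhere, the patients there lose their influence, even when they are mistreated. The following property excludes such overshooting.

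\begin{definition}
The kernel satisfies the \textbf{maximum principle} if, for every nonempty finite $S\subset\XX$ and every $h=\sum_{x\in S}\beta_x\kappa_x$ with real coefficients, $\max_\XX|h|=\max_S|h|$.
\end{definition}

The principle restricts the dimension of the covariate space, however rough the kernel is.

\begin{proposition}\label{prop:top}
If $d\ge2$, no kernel satisfying Assumption~\ref{asm} satisfies the maximum principle.
\end{proposition}

With three treatments a second mechanism appears. Near the boundary between the regions of treatments 1 and 2, neither has a high score, so the score of treatment 3 must be pushed far down to keep its weight small. By continuity it is then also low a short distance away, where the score of treatment 1 is high. The weight of treatment 3 is so small there that patients who need it go unnoticed. This happens even under the maximum principle.

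\section{Theoretical Properties}\label{sec:theory}

Our main result is the following impossibility theorem.

\begin{theorem}\label{thm:neg}
Let $\kappa$ satisfy Assumption~\ref{asm}. Suppose that $k\ge3$, or $d\ge2$, or $\kappa$ violates the maximum principle. For every $\eps\in(0,1/2)$ there are a problem and constants $c,C>0$ such that:
\begin{enumerate}
\item $X$ has a $C^\infty$ density, the functions $L_a=\mu_a=U_a$ are $C^\infty$, and $\Delta\in\{0,1\}$ almost surely.
\item With probability at least $1-Ce^{-cn}$, simultaneously for all $\lambda\ge0$, all runs on $F_{P_n,\lambda}$ and all $t$,
\[
\EE(g_{f^t})\ge\tfrac12-\eps .
\]
The same bound holds for all runs on the population objective $F_{P,\lambda}$.
\item On the same event, for every $\lambda>0$, $F_{P_n,\lambda}$ has a stationary point $f$ with $\EE(g_f)\ge\frac12-\eps$. If $k=2$, it can be taken to be a local minimizer.
\end{enumerate}
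\end{theorem}

Since $L_a=U_a$, these problems are randomized trials with full compliance. For $k=2$, tossing a coin has excess risk $1/2$ on them.

\begin{remark}
Global minimizers of $F_{P_n,\lambda}$ are consistent on every problem when $\lambda\to0$ slowly enough. Their norm is at most $\lambda^{-1/2}$, and balls of $\HH$ are relatively compact in $C(\XX)$, so a uniform law of large numbers applies. Universality gives $\inf F_{P,0}=0$. Finally $\EE(g_f)\le kF_{P,0}(f)$, because the selected treatment has weight at least $1/k$, as observed in \cite{Hruza}. The failure in Theorem~\ref{thm:neg} is thus due to optimization alone.
\end{remark}

For two treatments and finitely supported covariates, the maximum principle is exactly the right condition.

\begin{theorem}\label{thm:iff}
Let $k=2$ and let $\kappa$ satisfy Assumption~\ref{asm}. The following are equivalent.
\begin{enumerate}
\item[(a)] The kernel satisfies the maximum principle.
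\item[(b)] For every problem with $P$ finitely supported and all small enough $\lambda>0$, every stationary point of $F_{P,\lambda}$ gives a minimax rule.
\item[(c)] For every problem with $P$ finitely supported, some iterate of some run on $F_{P,\lambda}$, for some $\lambda\ge0$, gives a minimax rule.
\end{enumerate}
\end{theorem}

In the case $d=1$, $k=2$, we obtain an oracle inequality that covers all stationary points and all covariate distributions. Write $\tau(x)=\Delta(x,2)-\Delta(x,1)$.

\begin{theorem}\label{thm:pos}
Let $d=1$, $k=2$, $\kappa(x,y)=e^{-|x-y|}$ and $0<\lambda<1$. For every problem,
\[
\E\sup_f\EE(g_f)\le\inf_{\psi\in\HH}\left\{8\,\E\big[|\tau|\,|\psi-\sgn\tau|\big]+\frac{16\|\psi\|^2}{\sqrt{\log(1/\lambda)}}\right\}+\frac4{\sqrt{n\lambda}},
\]
where the supremum is over the stationary points of $F_{P_n,\lambda}$. The same bound holds for $\E\limsup_t\EE(g_{f^t})$ along the standard run. It tends to zero if $\lambda\to0$ and $n\lambda\to\infty$.
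\end{theorem}

Theorems~\ref{thm:neg} and~\ref{thm:pos} together give the classification.

\begin{corollary}
A kernel that satisfies Assumption~\ref{asm} and is consistent under descent exists if and only if $d=1$ and $k=2$.
\end{corollary}

\subsection{Verification for Common Kernels}\label{sec:verify}

Let $d=1$. The exponential and Gaussian kernels both satisfy Assumption~\ref{asm}. A combination $h=\sum_{x\in S}\beta_xe^{-|x-\cdot|}$ solves $h''=h$ on $\R\setminus S$ and vanishes at infinity. It has no positive maximum or negative minimum outside $S$, so the exponential kernel satisfies the maximum principle.

For the Gaussian kernel $\exp\{-(x-y)^2/(2b^2)\}$, take three equally spaced points and let $q$ be the kernel value of neighbors. The sum of the two outer kernel functions equals $1+q^4$ at the outer points and $2q$ in the middle. Since
\begin{equation}\label{eq:gauss}
2q-1-q^4=(1-q)(q+q^2+q^3-1),
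\end{equation}
the principle fails when the points are close. Theorem~\ref{thm:neg} therefore applies to every fixed Gaussian bandwidth, for all $d$ and $k$.

\section{Examples}\label{sec:examples}

Both examples use the population objective with $k=2$ and $|\tau|=1$. Let $\sigma(t)=1/(1+e^{-t})$. By Lemma~\ref{lem:dyn}, a step of a run has the form
\begin{equation}\label{eq:binary}
z\mapsto\frac{z+2\eta\,\E[\tau\,\sigma'(z)\,\kappa_X]}{1+\lambda\eta},\qquad 0<\eta\le1 .
\end{equation}

\subsection{Three Subgroups and a Gaussian Kernel}

Put mass $w$ at $1/2$, where treatment 2 is better, and mass $(1-w)/2$ at each of $0$ and $1$, where treatment 1 is better. With $q=\kappa(0,1/2)$, suppose that
\[
\varrho:=\frac w{1-w}\le\frac{q+q^2+q^3-1}2 .
\]
By symmetry, $z=\beta(\kappa_0+\kappa_1)/2-\beta'\kappa_{1/2}$ along a run. If $0\le\beta'\le\varrho\beta$, then \eqref{eq:gauss} gives
\[
z(1/2)\ge z(0)\ge\beta(1+q)(1-q^2)/2\ge0 .
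\]
Hence $\sigma'(z(1/2))\le\sigma'(z(0))$, and \eqref{eq:binary} preserves $\beta'\le\varrho\beta$. The middle subgroup is mistreated at every iteration, for every $\lambda$.

With bandwidth $b=1$ this subgroup can be $40\%$ of the population. With $b=1/2$ it can be $8\%$. In the second case $b$ is the median distance between two independent draws, which is the population version of the bandwidth used in \cite{Hruza}.

\subsection{The Resolution of the Exponential Kernel}

A logarithmic dependence on $\lambda$, as in Theorem~\ref{thm:pos}, cannot be avoided. Let $0<\lambda\le1/2$, and take points $x,x'$ at distance $h\le1/(30\log(1/\lambda))$. Give them masses $2/3$ and $1/3$, with treatments 1 and 2 better, respectively. Write $z=\beta\kappa_x-\beta'\kappa_{x'}$. We claim that $\beta'\le2\beta/3$ and $\beta\le4\log(1/\lambda)$ along every run.

Under these inequalities $0\le z(x)-z(x')\le2\beta h\le\log(4/3)$. Thus $\sigma'(z(x'))\le\frac43\sigma'(z(x))$, which preserves the first inequality. Also $z(x)\ge\beta/3$, so $\beta$ cannot increase once it exceeds $3\log(1/\lambda)$, and it never increases by more than $1/3$. This preserves the second. It follows that $z(x')=e^{-h}\beta-\beta'\ge0$, so a third of the population is always mistreated.

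\section{Discussion}\label{sec:discussion}

We have shown that calibration of the softmax surrogate and universality of the kernel do not carry over to the rule that gradient descent returns. Treatment effects that reverse in a subgroup lying among patients with the opposite preference are especially at risk, and finding such subgroups is a main purpose of an ITR. Moving from two treatments to three removes the last consistent kernels. Convex calibrated surrogates \cite{Zhang,Chen19} have no such traps, which argues for using them, at least to initialize the softmax objective.

The results have several limits. The hard problem depends on the kernel, and Theorem~\ref{thm:neg} does not cover data-driven or shrinking bandwidths. We do not analyze the paths of L-BFGS, stochastic gradients or neural networks, which \cite{Hruza} use. For other methods that optimize the kernel objective, our conclusion is only that bad stationary points exist, and bad local minimizers when $k=2$. Our problems for $k\ge3$ contain subgroups in which several treatments are tied for best. Finally, we prove consistency beyond finite support only for the exponential kernel.

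\appendix

\section{Additional Results}

Write $\|s\|^2=\sum_a\|s_a\|^2$ and $\bar\Delta=\sum_bp_b\Delta(\cdot,b)$, and define
\[
\nu_a=p_a\{\bar\Delta-\Delta(\cdot,a)\},\qquad G_a(s)=\E[\nu_a(X)\kappa_X].
\]

\begin{lemma}\label{lem:dyn}
With $\lambda'=2\lambda(k-1)/k$, every run satisfies
\begin{equation}\label{eq:dyn}
s^{t+1}=\frac{s^t+\eta_tG(s^t)}{1+\lambda'\eta_t},\qquad0<\eta_t\le1.
\end{equation}
For $k=2$ this is \eqref{eq:binary}. The map $G$ is $1$-Lipschitz, $\|G\|\le1$, and $\|s^t\|\le\min\{1/\lambda',\sum_{j<t}\eta_j\}$. A standard step strictly decreases $F_{P,\lambda}$ at any nonstationary point. If $\lambda>0$ and $P$ is finitely supported, the standard run is relatively compact and its limit points are stationary.
\end{lemma}

For a finite set $S=\{x_i\}$, let $Q$ be the inverse of its Gram matrix, and put $\langle g,h\rangle_S=g^\top Qh$ for $g,h\in\R^S$. Then $\langle h,h\rangle_S$ is the least squared norm of a function in $\HH$ with values $h$ on $S$. In particular $\langle h,h\rangle_S\ge\max_ih_i^2$.

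\begin{lemma}\label{lem:mp}
If the maximum principle holds, then for each $S$ there are $c_{ij},c_i\ge0$ and signs $\varsigma_{ij}$ such that
\begin{equation}\label{eq:form}
\langle g,h\rangle_S=\sum_{i<j}c_{ij}(g_i-\varsigma_{ij}g_j)(h_i-\varsigma_{ij}h_j)+\sum_ic_ig_ih_i .
\end{equation}
If it fails, there are points $x_0,x_1,\dots,x_m$, signs $y_i$ and numbers $\alpha_i>0$ such that $u=\sum_{i\ge1}\alpha_iy_i\kappa_{x_i}$ satisfies $u(x_i)=y_i$ for $i\ge1$ and $u(x_0)>1$.
\end{lemma}

The hard problems are built from finite lists. A \emph{template} is a finite list of entries $(x_j,\ell_j,w_j)$, with locations $x_j\in\XX$, nonconstant loss vectors $\ell_j\in\{0,1\}^k$, and positive weights that sum to one. Locations may coincide. Given $r>0$, the \emph{cell} of entry $j$ is $\{x:\|\kappa_x-\kappa_{x_j}\|\le r\}$. An \emph{$r$-perturbation} is a mixture whose $j$th component is supported in that cell, carries the loss $\ell_j$, and has weight within $r$ of $w_j$.

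Each of our templates contains a \emph{hidden pair}: two entries of weight $\frac12-\eps$ with the same location and with losses $\ell$ and $1-\ell$. The other entries are called \emph{drivers}. A template is \emph{trapping} if there are $r>0$ and an entry of the hidden pair with the following property. For every $r$-perturbation and every $\lambda\ge0$, all iterates and limit points of all runs select a treatment with loss one for that entry, throughout its cell.

\begin{lemma}\label{lem:two}
If $k=2$ and the maximum principle fails, a trapping template exists for each $\eps\in(0,1/2)$. For each $r$-perturbation and $\lambda>0$, some local minimizer also errs throughout that cell.
\end{lemma}

\begin{lemma}\label{lem:three}
If $k\ge3$, a trapping template exists for each $\eps\in(0,1/2)$.
\end{lemma}

For $k=2$, put $J_P(z)=\E_P[|\tau|\,\sigma(-z\sgn\tau)^2]$. The selected treatment has weight at least $1/2$, so $\EE(g_f)\le4J_P(z)$. The last lemma adapts Caccioppoli's inequality from elliptic theory.

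\begin{lemma}\label{lem:cacc}
Let $k=2$, $\lambda>0$, let the maximum principle hold, and let $P$ have finite support $S$. If $z$ is stationary and $M=\max_S|z|$, then for all $\psi\in\HH$,
\[
J_P(z)\le2\,\E_P\big[|\tau|\,|\psi-\sgn\tau|\big]+\tfrac12\lambda e^M\|\psi\|^2 .
\]
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
We have $-\nabla F_{P,\lambda}=\sum_aG_a\boldsymbol w_a-2\lambda f$ and $\sum_aG_a=0$. Taking inner products with the vertices shows that a step maps $s$ to $(1-2\lambda\gamma)s+\gamma\frac k{k-1}G$. This is \eqref{eq:dyn} with $\eta=\gamma k/\{(k-1)(1-2\lambda\gamma)\}\le1$. For $k=2$ we have $\nu_1=-\nu_2=\tau\sigma'(z)$.

Since $\sum_a|\nu_a|\le1$, we have $\|G\|\le1$, and the bound on $\|s^t\|$ follows by induction. The second derivative of $\bar\Delta$ in a score direction $h\in\R^k$ is $\sum_ap_a(\Delta_a-\bar\Delta)(h_a-\bar h)^2$, where $\bar h=\sum_ap_ah_a$. Its absolute value is at most $|h|^2$, so $G$ is $1$-Lipschitz. As $\|s\|^2\le2\|f\|^2$, the gradient of $F_{P,\lambda}$ is $(2+2\lambda)$-Lipschitz. A standard step therefore lowers the objective by at least $\gamma\|\nabla F_{P,\lambda}\|^2/2$, and the gradients tend to zero. For finite support and $\lambda>0$, the run lies in a bounded subset of a finite-dimensional space.
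\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mp}]
The combination of $\{\kappa_{x_j}:j\ne i\}$ with values $h_j$ at those points has value $-\sum_{j\ne i}Q_{ij}h_j/Q_{ii}$ at $x_i$. If the principle holds for $S\setminus\{x_i\}$, choosing signs for the $h_j$ gives
\begin{equation}\label{eq:dd}
Q_{ii}\ge\sum_{j\ne i}|Q_{ij}| .
\end{equation}
Then \eqref{eq:form} holds with $c_{ij}=|Q_{ij}|$, $\varsigma_{ij}c_{ij}=-Q_{ij}$ and $c_i=Q_{ii}-\sum_{j\ne i}|Q_{ij}|$.

If the principle fails, take a smallest set $S$ for which it fails. The value of an interpolant at a point is linear in the data. Hence some interpolant $u$ of signs $y_i$ has $u(x_0)>1$ at some $x_0$. By minimality \eqref{eq:dd} holds for $S$, so $\alpha_i:=y_i(Qy)_i\ge0$. No $\alpha_i$ is zero, since the principle would then fail for a smaller set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:top}]
The argument uses the classical fact that a point has zero capacity in the plane. Suppose that the principle holds. For $j=1,2$, choose $\phi_j\in\HH$ uniformly within $1$ of four times the $j$th coordinate, and put $\Phi=(\phi_1,\phi_2)$. Then $\phi_j\le1$ and $\phi_j\ge3$ on opposite faces of the cube. By the Poincar\'e--Miranda theorem, $\Phi(\XX)$ contains $[1,3]^2$. Fix $\rho\in(0,1)$, and choose a finite $S$ such that every point of $[1,3]^2$ is within $\rho$ of $\Phi(S)$.

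Define $\zeta$ on $\R^2$ to be $1$ for $|y|\le\rho$, $\log|y|/\log\rho$ for $\rho\le|y|\le1$, and $0$ otherwise. Then $I:=\int|\nabla\zeta|^2=2\pi/\log(1/\rho)$. For $p\in\R^2$ let $h_p(y)=\zeta(y-p)-\zeta(-y-p)$. This function is odd in $y$. The translation bound $\|\zeta(\cdot+a)-\zeta\|_{L^2}^2\le I|a|^2$ gives
\[
\int_{\R^2}\{h_p(y)-h_p(y')\}^2\,dp\le4I|y-y'|^2 .
\]
Apply this to each term of \eqref{eq:form}, with $y=\Phi(x_i)$ and $y'=\varsigma_{ij}\Phi(x_j)$ or $y'=0$. We obtain
\[
\int_{\R^2}\langle h_p\circ\Phi,h_p\circ\Phi\rangle_S\,dp\le4I\sum_{j=1}^2\langle\phi_j,\phi_j\rangle_S\le4I(\|\phi_1\|^2+\|\phi_2\|^2).
\]
For $p\in[1,3]^2$, the function $h_p\circ\Phi$ equals $1$ at some point of $S$, so the integrand is at least $1$. The left side is thus at least $4$, while the right side tends to zero with $\rho$.
\end{proof}

The next two proofs use a cancellation. Replacing $\ell$ by $1-\ell$ changes the sign of $\nu$, so the hidden pair of a template contributes nothing to $G$. Let $x_0$ be its location. In an $r$-perturbation, $|s(x)-s(x_0)|\le r\|s\|$ on its cell. Its contribution to $G$ therefore has norm
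\begin{equation}\label{eq:hidden}
O\big(r(1+\|s\|)\Lambda\big),
\end{equation}
where $\Lambda$ bounds $\nu$ and its derivative in the scores, on the segments from $s(x_0)$ to $s(x)$ for $x$ in the cell.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Take $u$ from Lemma~\ref{lem:mp}, so that $\|u\|^2=\sum_i\alpha_i$. Put a driver at $x_i$ with $\tau=y_i$ and weight $2\eps\alpha_i/\|u\|^2$, and put the hidden pair at $x_0$. Choose $\theta\in(0,1/4]$ with $u(x_0)\ge1+4\theta$, and define the closed convex cone
\[
\mathcal C=\{Mu+e:\ M\ge0,\ e\perp u,\ \|e\|\le\theta M\}.
\]
We show that, for small $r$, the step \eqref{eq:binary} maps $\mathcal C$ into its interior. Implied constants depend only on the template and $\theta$. Integrals are over the driver components, with their weights.

Let $z=Mu+e\in\mathcal C$. On the driver cells $\tau u=1+O(r)$, so the margin $m=\tau z$ is nonnegative. The choice of weights gives
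\[
\int\tau\kappa_x=2\eps u/\|u\|^2+O(r).
\]
The average margin $\bar m$ over the drivers is therefore $M+O(rM)$, and
\begin{equation}\label{eq:margin}
\tau e=m-\bar m+O(rM)\quad\text{on the driver cells.}
\end{equation}
Put $W=\int\sigma'(m)>0$. For $t\ge0$ we have $e^{-t}/4\le\sigma'(t)\le e^{-t}$. Jensen's inequality gives $e^{-\bar m}=O(W)$, so both $\sigma'(\bar m)$ and $e^{-(1+\theta)M}$ are $O(W)$.

On the hidden cell $z\ge(1+2\theta)M$. Since $|\sigma''|\le\sigma'$, the contribution \eqref{eq:hidden} is $O(r(1+M)e^{-(1+2\theta)M})=O(rW)$. Hence $\Gamma:=\E[\tau\sigma'(z)\kappa_X]$ satisfies $\langle\Gamma,u\rangle=W(1+O(r))$ and
\[
\Gamma=\frac{2\eps\sigma'(\bar m)}{\|u\|^2}u+R+O(rW),\qquad R=\int\{\sigma'(m)-\sigma'(\bar m)\}\tau\kappa_x .
\]
On $[0,\infty)$ the function $\sigma'$ is decreasing and $1$-Lipschitz. By \eqref{eq:margin} and the Cauchy--Schwarz inequality,
\[
\langle e,R\rangle\le-\int\{\sigma'(m)-\sigma'(\bar m)\}^2+O(rMW)\le-\|R\|^2+O(rMW).
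\]
As $\eta\le1$, this gives $\|e+2\eta R\|^2\le\theta^2M^2+O(\eta rMW)$, and so $\|e+2\eta R\|\le\theta M+O(\eta rW)$. Writing $z+2\eta\Gamma=M^+u+e^+$ with $e^+\perp u$, we conclude that
\[
M^+\ge M+\eta W/\|u\|^2,\qquad\|e^+\|\le\theta M+O(\eta rW)<\theta M^+
\]
for small $r$. Division by $1+\lambda\eta$ preserves the interior of the cone.

All iterates and limit points thus lie in $\mathcal C$. Every element of $\mathcal C$ selects treatment 1 on the hidden cell, which is wrong for the entry with $\tau=-1$.

For $\lambda>0$ the objective is coercive and weakly lower semicontinuous, so it has a minimizer over $\mathcal C$. A standard step from that point stays in $\mathcal C$, so the point is stationary by Lemma~\ref{lem:dyn}. It is then its own image under the step, lies in the interior of $\mathcal C$, and is a local minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
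All our loss vectors are symmetric in treatments $3,\dots,k$, so $s_3=\dots=s_k$ along a run. Put
\[
D=\frac{s_1-s_2}2,\qquad v=\frac{s_1+s_2}2-s_3,\qquad\pi=(k-2)p_3 .
\]
Then $p_1:p_2:p_3=e^D:e^{-D}:e^{-v}$. A dot denotes the increment per unit $\eta$ in the numerator of \eqref{eq:dyn}. Thus $\dot D=\E[\delta\kappa_X]$ and $\dot v=\E[\omega\kappa_X]$, where $\delta=(\nu_1-\nu_2)/2$ and $\omega=-k\nu_3/2$. The drivers use three loss vectors:
\begin{center}
\begin{tabular}{llll}
\toprule
type & loss & $\delta$ & $\omega$\\
\midrule
$A$ & $(0,0,1,\dots,1)$ & $\pi(p_1-p_2)/2$ & $kp_3(p_1+p_2)/2$\\
$B$ & $(0,1,1,\dots,1)$ & $p_1p_2+p_1\pi/2$ & $kp_1p_3/2$\\
$C$ & $(1,0,1,\dots,1)$ & $-p_1p_2-p_2\pi/2$ & $kp_2p_3/2$\\
\bottomrule
\end{tabular}
\end{center}
Always $|\delta|\le1$ and $|\omega|\le2$. Let $W=\int\omega>0$ and $N=\int|\delta|$, with integrals over the drivers.

The hidden pair consists of type $A$ and its complement $(1,1,0,\dots,0)$. Since $|\nabla p_a|\le2p_a$, we may take $\Lambda=O(\sup p_3)$ in \eqref{eq:hidden}. It suffices to keep $v\ge0$ on the hidden cell, because the rule then selects treatment 1 or 2 there.

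Choose $x_B$ with $\kappa(x_B,x_B)=1$ and a small absolute constant $\xi$. Choose $x_C\ne x_B$ such that $\|\kappa_x-\kappa_{x_B}\|\le\xi$ on the segment between them. We abbreviate $\kappa_B=\kappa_{x_B}$, $\kappa_{BC}=\kappa(x_B,x_C)$, and so on. Then $1-\xi\le\kappa_{BC}<1$. The hidden pair is placed at $x_B$.

\medskip\noindent\emph{Step 1: the case $\kappa_{BC}>\kappa_{CC}$.}
Use one driver, of type $A$ and weight $2\eps$, at $x_C$. Then $D=0$ along every run. Let $\theta=\min\{\kappa_{CC},\kappa_{BC}-\kappa_{CC}\}/5$, and consider the closed convex cone of functions $v=V(\kappa_C+e)$ with $V\ge0$ and $\|e\|\le\theta$. For $r\le\theta$, such a function satisfies $0\le v\le V(\kappa_{CC}+2\theta)$ on the driver cell and $v\ge V(\kappa_{CC}+3\theta)$ on the hidden cell. The contribution \eqref{eq:hidden} is therefore $O(r(1+V)e^{-\theta V}W)=O(rW)$. Hence $\dot v=W(\kappa_C+O(r))$ lies in the cone for small $r$. The cone is invariant, which settles this case.

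\medskip\noindent\emph{Step 2: the template when $\kappa_{BC}\le\kappa_{CC}$.}
Let $u$ be the combination of $\kappa_B$ and $\kappa_C$ with $u(x_B)=1$ and $u(x_C)=-1$. By continuity there are points $x_\pm$ on the segment with $u(x_\pm)=\pm1/2$. Put drivers of types $B$ and $C$ at $x_B$ and $x_C$, each of weight $\eps-w_A$, and drivers of type $A$ at $x_\pm$, each of weight $w_A\le\eps/4$.

The function $\bar\kappa=(\kappa_B+\kappa_C)/2$ is orthogonal to $u$. Write
\[
D=Mu+b\,\bar\kappa/\|\bar\kappa\|^2+e,\quad e\perp\kappa_B,\kappa_C,\qquad V=v(x_B).
\]
Thus $M=\langle D,u\rangle/\|u\|^2$ and $b=\{D(x_B)+D(x_C)\}/2$. Let $\mathcal V=\{v:\|v-V\kappa_B\|\le4\xi V\}$. This closed convex cone contains the ball of radius $3\xi$ about $\kappa_B$. For $r\le\xi$, its elements satisfy $v=V(1+O(\xi))\ge0$ on all cells. We will show that $v\in\mathcal V$ along every run, using the set
\[
\mathcal T=\{M\ge M_0,\quad|b|\le M/10,\quad V\le3M,\quad\|e\|\le V+M,\quad v\in\mathcal V\}.
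\]
We choose $M_0$ large, then $w_A$ and a threshold $\lambda_0$ small, and $r$ last. Constants in $O(\xi)$ are absolute. The constants $c,K$ and those in $\asymp$ depend only on $k$, $\eps$, the kernel and the points $x_B,x_C$. Constants in $O(r)$ may depend on all earlier choices.

\medskip\noindent\emph{Step 3: bounded scores.}
Fix $R_0$. If $\|s\|\le R_0$, then $W$ is bounded below and \eqref{eq:hidden} is $O(r)$. Since $\|\kappa_x-\kappa_B\|\le2\xi$ on all cells, for small $r$ we get
\begin{equation}\label{eq:vdot}
\|\dot v-W\kappa_B\|\le3\xi W,\qquad\text{and hence }\dot v\in\mathcal V .
\end{equation}

\medskip\noindent\emph{Step 4: the reference problem.}
Consider \eqref{eq:dyn} with $w_A=r=\lambda=0$, started at zero, with arbitrary $\eta_t\in(0,1]$. Only the atoms $x_B$ and $x_C$ act. We have $D=\beta_B\kappa_B-\beta_C\kappa_C$ with increasing coefficients, $e=0$, and $M=(\beta_B+\beta_C)/\|u\|^2$. As $\omega\le3|\delta|$ for these types, $v$ is a nonnegative combination of $\kappa_B$ and $\kappa_C$ with coefficient sum at most $3(\beta_B+\beta_C)$. So $v\in\mathcal V$, and the scores are bounded in terms of $M$. It follows that $\dot M$ is bounded below while $M$ is bounded. Thus $M$ passes any given level within a bounded value of $\sum_t\eta_t$.

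We next show that
\begin{equation}\label{eq:ref}
|b|\le K\quad\text{and}\quad V\le2M+K\quad\text{at all iterations.}
\end{equation}
Let $y=s_2(x_B)-s_3(x_B)$. If $y\ge0$, then $\nu_2-\nu_3=-p_1(p_2-p_3)\ge-y$ at $x_B$, and $\nu_2-\nu_3\ge0$ at $x_C$. So $y$ stays nonnegative, that is, $p_3\le p_2$ at $x_B$. In the same way $p_3\le p_1$ at $x_C$. Consequently $|\delta|\asymp p_1p_2\asymp e^{-2|D|}$ at both atoms. Moreover,
\[
D(x_B)-D(x_C)=(1-\kappa_{BC})\beta_B+(\kappa_{CC}-\kappa_{BC})\beta_C\ge(1-\kappa_{BC})\beta_B .
\]
Whenever $\beta_B\le\beta_C/2$, we have $D(x_C)\le D(x_B)\le0$, and so $\dot\beta_B\ge c\dot\beta_C$ with some $c\le1/2$. Increments are at most one, so induction gives $\beta_B\ge c\beta_C-1$. Hence $D(x_B)-D(x_C)\ge cM-K$ after changing constants.

If $M$ and $b$ are both large, then so is $D(x_B)-|D(x_C)|=\min\{D(x_B)-D(x_C),2b\}$. The atom $x_C$ then dominates and $\dot b<0$. Symmetrically, $\dot b>0$ if $M$ and $-b$ are both large. Since $M$ increases, $|\dot b|\le1$, and $b$ is bounded while $M$ is, we get $|b|\le K$.

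Now $|D|$ is within a constant of $M$ at both atoms, so $\dot M\asymp e^{-2M}$. If $V\ge2M$, then $p_3\le e^{-v-|D|}$ gives $\dot V\le Ke^{-2.5M}$, which is at most $\dot M$ for large $M$. As $\dot V\le2$ always, \eqref{eq:ref} follows.

For large $M_0$, at the first iteration $t_*$ with $M\ge M_0+1$, the first four inequalities defining $\mathcal T$ therefore hold with slack at least one. Up to that iteration $\sum_t\eta_t\le T_0$, for a constant $T_0$ that does not depend on the steps. If $t_*$ is infinite, this bound holds for the whole sequence.

\medskip\noindent\emph{Step 5: $\mathcal T$ is invariant when $\lambda\le\lambda_0$.}
Return to an $r$-perturbation, with $r\le\min\{w_A/2,\xi/\|u\|\}$, and let $s\in\mathcal T$. Since $e(x)=\langle e,\kappa_x-\kappa_B\rangle$, on the cell with location $x_j$ we have
\[
D=Mu(x_j)+b+O(\xi M),\qquad 0\le v=V+O(\xi M).
\]
On each driver cell, $D$ and $\delta$ thus have the sign of $u(x_j)$, and $|D|\ge M/3$. From the table,
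\begin{equation}\label{eq:sizes}
|\delta|\asymp e^{-2|D|}+e^{-v-|D|}\ \text{ for types }B,C,\qquad|\delta|\asymp\omega\asymp e^{-v-|D|}\ \text{ for type }A .
\end{equation}
In particular
\[
W\le KN,\qquad N\ge ce^{-2.3M},\qquad W\ge cw_Ae^{-V-0.7M}.
\]
For the hidden pair, $p_3\le e^{-v-D}\le e^{-V-0.8M}$ on the relevant segments, and $\|s\|\le KM$. Its contribution \eqref{eq:hidden} is therefore $O(rW)$. So \eqref{eq:vdot} holds again, and for small $r$,
\[
W/2\le\dot V\le2W,\qquad\dot M\ge N/(3\|u\|^2).
\]
The last four conditions of $\mathcal T$ are homogeneous, so it is enough to check them for the numerator of \eqref{eq:dyn}.
\begin{itemize}
\item The condition $v\in\mathcal V$ is preserved by \eqref{eq:vdot}.
\item The part of $\kappa_x$ orthogonal to $\kappa_B,\kappa_C$ has norm at most $r$ on the cells of types $B,C$. It has norm at most $2\xi$ on those of type $A$, where $|\delta|\le\omega$. Thus $\|\dot e\|\le2\xi W+O(rN)\le\dot V+\dot M$.
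\item If $|b|\le M/20$, one step leaves $|b|\le M/20+1\le M/10$. Suppose $b\ge M/20$. By \eqref{eq:sizes}, the integral of $|\delta|$ at $x_C$ is at least $ce^{M/20}$ times that at $x_B$, and likewise for $x_-$ and $x_+$. The weights being compared are within a factor of three, so $c$ does not depend on $w_A$. As $\bar\kappa=1+O(\xi)$ on the cells, we get $-1\le\dot b\le-N/4+O(rN)<0$, and $|b|$ decreases. The case $b\le-M/20$ is symmetric.
\item If $V\le2.5M$, one step leaves $V\le2.5M+2\le3M$. Otherwise $W\le Ke^{-2.4M}$, so $\dot V\le\dot M$ for large $M_0$.
\end{itemize}
Finally, the new value of $M$ is at least $M_0$ if $M-M_0+\eta(\dot M-\lambda'M_0)\ge0$. For $M\ge M_0+1$ this holds once $\lambda'M_0\le1$. For smaller $M$ we have $\dot M\ge ce^{-2.3(M_0+1)}$, so it holds when $\lambda_0$ is small.

\medskip\noindent\emph{Step 6: conclusion.}
Compare a run with $\lambda\le\lambda_0$ to the reference sequence with the same $\eta_t$. Up to $t_*$ both have norm at most $T_0$. By Lemma~\ref{lem:dyn}, their distance $d_t$ satisfies
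\[
d_{t+1}\le(1+\eta_t)d_t+\eta_tK(1+T_0)(\lambda_0+w_A+r).
\]
Hence $d_t\le KT_0(1+T_0)e^{T_0}(\lambda_0+w_A+r)$ for $t\le t_*$. Apply Step 3 with $R_0=\max\{T_0,1/\lambda_0\}$. It gives $v\in\mathcal V$ up to $t_*$. If $t_*$ is finite and $\lambda_0,w_A,r$ are small, the run is then in $\mathcal T$ at $t_*$, and stays there by Step 5.

If $\lambda>\lambda_0$, then $\|s^t\|\le1/\lambda'\le R_0$ for all $t$, and Step 3 alone gives $v\in\mathcal V$. In both cases all iterates and limit points have $v\in\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Proposition~\ref{prop:top} and Lemmas~\ref{lem:two} and~\ref{lem:three}, there is a trapping template, with $m$ entries and radius $r$, say. By continuity its cells contain pairwise disjoint closed balls. Let $P$ give mass $w_j$ to the $j$th ball, with a smooth density.

On that ball set $\mu=(1-\ell_j)/2$ if $\ell_j$ has exactly one zero, and $\mu=1-\ell_j$ otherwise. Extend $\mu$ smoothly with values in $[0,1]^k$, and put $L_a=U_a=\mu_a$. In both cases $\Delta=\ell_j$ on the ball.

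The distribution $P$ is an $r$-perturbation. By Hoeffding's inequality, so is $P_n$ with probability at least $1-2me^{-2nr^2}$. Every iterate then errs on a ball of $P$-mass $\frac12-\eps$. For part 3, take a limit point of the standard run, or the local minimizer of Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cacc}]
Stationarity means $\lambda z=2\E[\tau\sigma'(z)\kappa_X]$. Hence
\begin{equation}\label{eq:stat}
\tfrac\lambda2\langle z,h\rangle_S=\E[\tau\sigma'(z)h]\qquad\text{for all }h\in\R^S .
\end{equation}
For real numbers $a,a',p,q$ we have
\begin{equation}\label{eq:edge}
(a-a')(p^2e^a-q^2e^{a'})\ge-e^{\max(a,a')}(p-q)^2 .
\end{equation}
To see this, assume $a>a'$ by symmetry, and use $q^2\le(1+t)p^2+(1+1/t)(p-q)^2$ with $t=e^{a-a'}-1\ge a-a'$.

Let $b_+$ and $b_-$ be the positive and negative parts of $b$, each capped at one. Define $H(a,b)=b_-^2e^a-b_+^2e^{-a}$, so that $H(-a,-b)=-H(a,b)$. Two applications of \eqref{eq:edge} give, for $|a|,|a'|\le M$,
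\[
(a-a')\{H(a,b)-H(a',b')\}\ge-e^M(b-b')^2 .
\]
Take $h=H(z,\psi)$. Apply this bound to each term of \eqref{eq:form}, with $(a',b')=\varsigma_{ij}(z_j,\psi_j)$ or $(0,0)$. It gives $\langle z,h\rangle_S\ge-e^M\langle\psi,\psi\rangle_S\ge-e^M\|\psi\|^2$.

Since $\sigma'(z)e^{\pm z}=\sigma(\pm z)^2$, we also have
\[
\tau\sigma'(z)h=\tau\{\psi_-^2\sigma(z)^2-\psi_+^2\sigma(-z)^2\}\le-|\tau|\sigma(-z\sgn\tau)^2+2|\tau|\,|\psi-\sgn\tau| .
\]
For $\tau>0$ this follows from $1-\psi_+^2+\psi_-^2\le2|\psi-1|$, and the case $\tau<0$ is symmetric. Substituting both bounds in \eqref{eq:stat} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If (a) fails, perturb the template of Lemma~\ref{lem:two} to point masses at distinct locations, with $\mu$ as in the proof of Theorem~\ref{thm:neg}. This problem contradicts both (b) and (c).

Assume (a), and fix a problem with finite support $S$. We claim that $\lambda e^M\to0$ as $\lambda\to0$, uniformly over stationary points. Otherwise there is a sequence of stationary points with $\lambda\to0$ along which the signs of the $z_i$ are constant, each $\lambda e^{|z_i|}$ converges in $[0,\infty]$, and the set $S_0$ of indices with a positive limit is nonempty. Let $h_i=\sgn z_i$ on $S_0$ and $h_i=0$ elsewhere. By \eqref{eq:stat}, $\langle z,h\rangle_S$ is bounded.

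For $i\in S_0$ and $j\notin S_0$, both $|z_i|$ and $|z_i|-|z_j|$ tend to infinity. Each term of \eqref{eq:form} for $\langle z,h\rangle_S$ therefore tends to $+\infty$ if the corresponding term of $\langle h,h\rangle_S$ is positive, and is zero otherwise. As $\langle h,h\rangle_S>0$, this is a contradiction.

Apply Lemma~\ref{lem:cacc} with $\psi=\sgn\tau$ on $S$. Then $J_P\to0$ uniformly over stationary points. Since $\EE\le4J_P$ and $\EE$ takes finitely many values, (b) follows. Since $J_P$ is continuous, (c) follows by taking an iterate of the standard run close to a limit point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $z$ be stationary for $P_n$, and extend it to $\R$ by its kernel expansion. By Section~\ref{sec:verify}, $M=\max_\R|z|$ is attained in the sample. Because $(1-\partial^2)e^{-|x|}=2\delta_0$, for every $h\in H^1(\R)$,
\[
\frac\lambda4\int_\R(z'h'+zh)=\E_{P_n}[\tau\sigma'(z)h].
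\]
Put $m=M-1$ and $L=\log(1/\lambda)$. If $m\le L/2$, then $\lambda e^M\le e\sqrt\lambda\le e/\sqrt L$. Otherwise assume by symmetry that $\max z=M$, and take $h=\max(z-m,0)$. This function has compact support and maximum one.The right side above is at most $e^{-m}$. The integral on the left is at least $\int(h'^2+mh^2)\ge2\sqrt m\int|hh'|\ge2\sqrt m$. Thus $\lambda e^M\le2e/\sqrt m$. In both cases $\lambda e^M\le8/\sqrt L$, and Lemma~\ref{lem:cacc} gives
\[
J_{P_n}(z)\le2\,\E_{P_n}\big[|\tau|\,|\psi-\sgn\tau|\big]+4\|\psi\|^2/\sqrt L .
\]
Stationarity also gives $\lambda\|z\|^2=2\E_{P_n}[\tau\sigma'(z)z]\le1$.

We use the standard Rademacher bound \cite[Chapter 26]{SSBD}: for a loss that is $\rho$-Lipschitz in $z(x)$ and a kernel bounded by one, the expected supremum of population risk minus empirical risk over $\|z\|\le R$ is at most $2\rho R/\sqrt n$. The loss defining $J$ is $\frac12$-Lipschitz. With $R=\lambda^{-1/2}$ the bound is $(n\lambda)^{-1/2}$. Taking expectations and using $\EE\le4J_P$ proves the inequality.

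We have in fact bounded the expected supremum of $4J_P$ over stationary points. Continuity of $J_P$ and Lemma~\ref{lem:dyn} give the claim for the standard run. Finally, $\HH$ is dense in $L^1(P)$, so the infimum in the theorem tends to zero with $\lambda$.
\end{proof}

\end{document}
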